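\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\x}{{\vec x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On the independence of Wishart and Anti-Wishart matrix elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inner products of $N$ independent random vectors in $M$ dimensions are
observed along the edges of a graph. We determine when the observed matrix
elements can be told apart from independent ones as $M\to\infty$. For uniform
unit vectors, and any graph with $N$ at most a fixed power of $M$, the answer
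depends on one number, the sum $\Lambda$ of $M^{2-{\rm length}}$ over all
cycles. The total variation distance from independence tends to zero if and
only if $\Lambda\to0$, and to one if and only if $\Lambda\to\infty$. The same
holds when only the signs are observed. For Gaussian vectors we give the
corresponding necessary and sufficient conditions with no restriction on the
graph, which settles the threshold for a masked Wishart matrix to be Gaussian.
The main tool is an entropy inequality that compares the problem with site
percolation. As a by-product, when each element is observed through a channel
of finite information, we obtain an explicit upper bound on the dependence
for every finite graph and every $M\ge3$.
\end{abstract}

\section{Introduction}

Matrices of inner products appear whenever the interaction of two objects is
fixed by hidden attributes of each. Let $\x_1,\dots,\x_N$ be independent random
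vectors in $\R^M$, and put
\be
Y_{ij}=\x_i\cdot\x_j .
\ee
For Gaussian vectors and $M\ge N$, the law of this matrix is due to
Wishart~\cite{Wishart}. Yu and Zhang~\cite{YZ} obtained it for general
spherically symmetric vectors, including the Anti-Wishart case $N>M$, where it
carries $(N-M)(N-M+1)/2$ constraints; see also~\cite{JN}. Among their
motivations were the prediction of unknown overlaps in a knowledge
network~\cite{MZ}, and magnets whose couplings are the $Y_{ij}$.

In neither application is the whole matrix present. One has only the elements
on the edges of some graph. Their law is an integral of the formula
of~\cite{YZ} over all other elements, and the first question about it is
whether any dependence survives the integration. If none does, the network
contains no redundant information, and the magnet is statistically the same as
one with independent bonds.

To be precise, let $G$ be a simple graph with $N$ vertices, edge set $E$ and
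degrees $d_i$, and let $c_k$ be its number of cycles of length $k$. Take the
$\x_i$ uniform on the unit sphere. Write $P$ for the law of
$(Y_{ij})_{ij\in E}$ and $Q$ for the product of its one-edge marginals. Write
$P^\pm$ and $Q^\pm$ for the corresponding laws of the signs. Thus $P^\pm$ is a
random geometric graph seen through $G$, and $Q^\pm$ is fair coin tossing. We
use $\TV$ for total variation distance and $D$ for relative entropy. Limits are
taken along sequences of pairs $(G,M)$ with $M\to\infty$. Define
\be
\Lambda=\sum_{k\ge3}\frac{c_k}{M^{k-2}} .
\ee

\begin{theorem}\label{t1}
Fix $A\ge1$ and suppose that $N\le M^A$. Then
\[
\TV(P,Q)\to0\iff\Lambda\to0,\qquad \TV(P,Q)\to1\iff\Lambda\to\infty ,
\]
and the same equivalences hold for $\TV(P^\pm,Q^\pm)$. Moreover, there are $C$
and $M_0$, depending only on $A$, such that
\be\label{kl}
D(P\|Q)\le C\Lambda+1/M\qquad\text{whenever }M\ge M_0\text{ and }\Lambda\le M .
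\ee
\end{theorem}

No regularity of $G$ is assumed, and degrees may be much larger than $M$. The
threshold is $M\asymp N^3$ for the complete graph and $M\asymp\sqrt N$ for a
box in the cubic lattice. For two vertices joined by $n$ internally disjoint
paths of a fixed length $l\ge2$, it is $M\asymp n^{1/(l-1)}$. So the threshold
can lie deep in the Anti-Wishart regime, and no fixed list of cycle lengths
works for all $A$.

For Gaussian vectors the lengths fluctuate too, and the criterion becomes
shorter. Let $\vec g_i$ be independent standard Gaussian vectors in $\R^M$. Let
$\W$ be the law of $(\vec g_i\cdot\vec g_j/\sqrt M)_{ij\in E}$, called the
Wishart matrix with mask $G$, and let $\mathcal G$ be the standard Gaussian law
on $\R^E$. Put
\be
\Gamma=\frac{c_3}{M}+\frac{c_4+\sum_id_i^2}{M^2}.
\ee

\begin{theorem}\label{t2}
For arbitrary graphs, with no restriction on $N$,
\[
\TV(\W,\mathcal G)\to0\iff\Gamma\to0,\qquad
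\TV(\W,\mathcal G)\to1\iff\Gamma\to\infty .
\]
\end{theorem}

The mechanism behind both results is clearest when the elements are known with
finite precision. Return to unit vectors, and pass each $Y_{ij}$, $ij\in E$,
independently through the same channel. The channel may round its input, add
noise to it, or keep only its sign. Let $I_0$ be the mutual information between
one input and its output; for the sign, $I_0=\log2$. Let $\tilde P$ be the law
of the outputs and $\tilde Q$ the product of its marginals.

\begin{theorem}\label{t3}
For every finite graph, every $M\ge3$ and every channel with $I_0<\infty$,
\[
D(\tilde P\|\tilde Q)\le I_0\sum_{k\ge3}\frac{k\,c_k}{(M-1)^{k-2}} .
\]
\end{theorem}

For the complete graph, the threshold $N^3$ was found by Bubeck, Ding, Eldan
and R\'acz~\cite{BDER} and by Jiang and Li~\cite{JL}; a recent non-asymptotic
bound is in~\cite{Meyer}. The problem for a general mask was posed by Brennan,
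Bresler and Huang~\cite{BBH}, whose work is the closest to ours. They gave
conditions for convergence and for separation in terms of subgraph counts, and
the counts that enter $\Gamma$ already appear there. Their conditions match for
several families, including Erd\H os--R\'enyi masks, but they involve further
hypotheses which leave a general graph undecided. Theorem~\ref{t2} needs no
such hypotheses. Bipartite geometric graphs under noisy observation are treated
in~\cite{GPS}. We know of no earlier criterion covering arbitrary graph
structure in any of these models.

Several ingredients are borrowed. Relative entropy was estimated one vector at
a time by Bubeck and Ganguly~\cite{BG}. Comparing a channel with an erasure
channel, and thus with percolation, is the method of~\cite{PW,AB}. The heat
flow proof of our first lemma follows Carlen, Lieb and Loss~\cite{CLL}. Signed
cycle counts are standard tests~\cite{BDER,LR}. The new step is to erase all
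the inner products at a vertex together. With probability of order $1/M$ they
are replaced by a fixed fraction of the coordinates of all the neighbours, and
otherwise by nothing. A cost is then paid only when an exploration of the graph
closes a cycle.

The next section states two lemmas, one analytic and one combinatorial.
Section~3 derives the theorems from them. The lemmas are proved in the appendix.

\section{Two Lemmas}

Let $\x_l$ be finitely many random unit vectors in $\R^M$ and let $Z$ be a
further random variable, with an arbitrary joint law. Fix a \emph{reference
law} under which $Z$ and all the $\x_l$ are independent, and each $\x_l$ is
uniform. Write $\Pi_V$ for the orthogonal projection onto a subspace $V$. For a
family $\V=(V_l)$ of subspaces, call $(Z,(\Pi_{V_l}\x_l)_l)$ the
\emph{$\V$-data}. Let $J(\V)\in[0,\infty]$ be the relative entropy of the law
of these data with respect to their reference law.

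Given a set $B$ of indices and a subspace $W$, we write $\V+W$ for the family
in which $V_l$ is replaced by $V_l+W$ for every $l\in B$. When $W$ is the line
through a vector $\theta$ we write $\V+\theta$.

\begin{lemma}\label{l1}
Let $W$ have dimension $m$, and let $\theta$ be uniform on its unit sphere. Then
\be\label{erase}
\E_\theta J(\V+\theta)\le(1-\eta)J(\V)+\eta J(\V+W)
\ee
in each of the following cases:

(a) $W=\R^M$, $M\ge3$, $V_l=0$ for all $l\in B$, and $\eta=1/(M-1)$;

(b) $m>8$, $|\Pi_{V_l^\perp}w|\ge|w|/2$ for all $w\in W$ and $l\in B$, and
$\eta=4/(m-4)$.
\end{lemma}

The second lemma shows that, in a graph of polynomial size, a shortage of short
cycles forces a shortage of long paths. It is related to supersaturation
theorems for even cycles~\cite{MS}, with the number of paths in the role of the
number of edges. Paths have distinct vertices, and length means the number of
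edges.

\begin{lemma}\label{l2}
For every $A\ge1$ there are integers $t\ge2$ and $M_0$ with the following
property. If $M\ge M_0$, $N\le M^A$, and
\be\label{few}
c_{2l}\le M^{2l-1}\qquad(2\le l\le t),
\ee
then $G$ has at most $M^{t-1}$ directed paths of length $t$.
\end{lemma}

We record two consequences. Cut a long path into pieces of length $t$, leaving
at most $t$ vertices over. This gives, under the hypotheses of the lemma,
\be\label{long}
c_k\le M^{At+(1-1/t)k}\qquad(k\ge3).
\ee
Next, a subgraph of minimum degree $\delta>t$ contains at least $(\delta-t)^t$
directed paths of length $t$. Hence every subgraph has a vertex of degree at
most $t+M^{1-1/t}$. Delete such vertices one by one and reverse the order of
deletion. For large $M$ we obtain an ordering of $G$ in which
\be\label{order}
\text{each vertex has at most }\delta:=2M^{1-1/t}\text{ earlier neighbours.}
\ee

\section{Derivation}

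Let $H$ be an induced subgraph of $G$, and let $\V$ be a family of subspaces
indexed by its vertices. We write $J(H,\V)$ for the quantity $J(\V)$ in which
$Z$ is the list of observations on the edges of $H$. Under the reference law
these observations are independent, with their true marginals. Thus $J(G,0)$ is
the relative entropy that we want to bound, and $J=0$ when $H$ has no vertices.
A vertex $l$ is called \emph{active} if $V_l\ne0$.

\paragraph{Removing one vector.}
Let $j$ be a vertex of $H$, let $B$ be the set of its neighbours in $H$, and
let $a$ be the number of active vertices in $B$. With $\theta$ uniform on the
unit sphere of $\R^M$, we claim that
\be\label{remove}
J(H,\V)\le\kappa a+\E_\theta J(H-j,\V+\theta)
\ee
in two settings:
\begin{itemize}
\item[(i)] the observations are channel outputs, each $V_l$ is $0$ or $\R^M$,
and $\kappa=I_0$;
\item[(ii)] the observations are the exact inner products, $M\ge8$,
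$\dim V_l\le M/2$ for $l\in B$, and $\kappa=2$.
\end{itemize}
In both settings we first add all of $\x_j$ to the data, which can only increase
the relative entropy, and then condition on $\x_j=\theta$. This vector is
uniform under both laws and is independent of the $\V$-data of $H-j$. What
remains is those data together with the observations on the edges $jl$,
$l\in B$.

In setting (i), if $l$ is active then $\x_l$ belongs to the data. By the chain
rule the output on $jl$ contributes exactly $I_0$ on average. If $l$ is
inactive, the output is obtained by applying the channel to $\theta\cdot\x_l$.
The same operation turns the reference law of $\theta\cdot\x_l$ into the
reference law of the output. Data processing now gives~\eqref{remove}.

In setting (ii), the pair $(\Pi_{V_l}\x_l,\theta\cdot\x_l)$ is equivalent to
the projection of $\x_l$ onto $V_l+\R\theta$. Its two parts are independent
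under the old reference law, whereas the reference law in $J(H-j,\V+\theta)$
gives them their true joint distribution. The two relative entropies therefore
differ by $\sum_{l\in B}I(\Pi_{V_l}\x_l;\theta\cdot\x_l)$, where $I$ is mutual
information. Inactive vertices contribute zero.

For an active vertex put $p=M-\dim V_l$. Let $h_p$ be the differential entropy
of one coordinate of a uniform unit vector in $\R^p$. Given $\Pi_{V_l}\x_l$,
the variable $\theta\cdot\x_l$ is a translate of such a coordinate multiplied
by $|\Pi_{V_l^\perp}\theta|\,|\Pi_{V_l^\perp}\x_l|$. Hence
\[
\E_\theta I(\Pi_{V_l}\x_l;\theta\cdot\x_l)
=h_M-h_p+\E\log|\Pi_{V_l^\perp}\x_l|^{-2}
\le\frac12+\log\frac{M-2}{p-2}\le2 .
\]
Here $h_M\le\frac12\log(2\pi e/M)$ because the variance is $1/M$, and
$h_p\ge\frac12\log(2\pi/p)$ because the density is at most $\sqrt{p/2\pi}$. The
last term is bounded by Jensen's inequality. This proves~\eqref{remove}.

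\paragraph{The exploration.}
Fix an ordering of the vertices, and declare each vertex \emph{open}
independently with probability $\eta$. Start from $H=G$ and $\V=0$. At each
step remove the earliest active vertex, or the earliest remaining vertex if
none is active. If the removed vertex $j$ is open, add a nonzero subspace
$W_j$, specified below, to $V_l$ for all its remaining neighbours $l$.
Otherwise leave the subspaces unchanged. The choice of $j$ does not depend on
whether $j$ is open.

Call an edge $jl$ a \emph{collision} if $l$ is still present, and already
active, when $j$ is removed. The number $a$ in~\eqref{remove} is the number of
collisions at that step. We claim that
\be\label{coll}
\E\,\#\{\text{collisions}\}\le\sum_{k\ge3}k\,c_k\,\eta^{k-2}.
\ee
Divide the process into rounds, each beginning with the removal of an inactive
vertex. Join every vertex activated during a round to the vertex that first
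activated it. This builds a tree for that round. At a collision $jl$ both ends
are active, so both lie in the current tree. Neither is an ancestor of the
other, since ancestors have already been removed. The tree path from $j$ to $l$
and the edge $jl$ thus form a cycle whose vertices other than $j$ and $l$ are
all open. Summing over the cycle and its distinguished edge
gives~\eqref{coll}.

Theorem~\ref{t3} follows at once. Take $W_j=\R^M$ and $\eta=1/(M-1)$, and let
$J_s$ be the value of $J(H,\V)$ after $s$ steps. Use~\eqref{remove}, and then
Lemma~\ref{l1}(a) for the inactive neighbours. If $a_s$ is the number of
collisions at the next step, we get
\be\label{step}
J_s\le I_0a_s+\E[J_{s+1}\mid\text{the first $s$ steps}] .
\ee
Take expectations, sum over $s$, and use $J_N=0$ and~\eqref{coll}.

\paragraph{Exact inner products.}
Here a collision between two fully revealed vectors would have infinite cost,
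so we reveal only a part of each vector. Assume $N\le M^A$ and~\eqref{few},
with $t$ from Lemma~\ref{l2}. In this paragraph constants depend only on $A$,
and $M$ is large. We use the ordering~\eqref{order}.

First we need a crude bound:
\be\label{crude}
J(H,\V)\le2|E|\le N^2\qquad\text{if }\dim V_l\le M/4\text{ for all }l .
\ee
To see it, remove the vertices of $H$ in order, using only~\eqref{remove}. Each
dimension grows by at most $\delta\le M/4$, so setting (ii) applies throughout,
and each edge costs at most $2$.

Now run the exploration with
\[
r=\lceil(3A+2)t\rceil,\qquad
m=\Big\lfloor\frac{M}{100(r+1)}\Big\rfloor,\qquad\eta=\frac4{m-4},
\]
so that $1/M\le\eta\le C/M$. Let the $W_j$ be independent uniform random
subspaces of dimension $m$. Stop as soon as some vertex has received $r+1$
subspaces. Up to and including that time, all dimensions are at most $M/100$.

Stopping is unlikely. If $l$ has received $r+1$ subspaces, then it received the
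last $r$ while it was active. These came from neighbours that were removed in
preference to $l$, and which are therefore earlier than $l$. So $l$ has at
least $r$ open earlier neighbours, and
\be\label{stop}
\Pr(\text{the process is stopped})\le N(\delta\eta)^r .
\ee

We next check the hypothesis of Lemma~\ref{l1}(b). Let $\dim V\le M/100$. For a
uniform unit vector $w$ we have $\E|\Pi_Vw|\le0.1$, so concentration on the
sphere gives $\Pr(|\Pi_Vw|>0.6)\le e^{-(M-1)/8}$. Write $W_j$ as a uniformly
rotated copy of $\R^m$, and apply this to a $1/4$-net of its unit sphere with
at most $9^m$ points. Except with probability $e^{-M/20}$, we find
$|\Pi_Vw|\le0.8|w|$ for all $w\in W_j$. The hypothesis therefore holds for all
neighbours of $j$, except with probability $Ne^{-M/20}$.

Generate $\theta$ in~\eqref{remove} by first choosing $W_j$ and then a uniform
unit vector in it. Apply Lemma~\ref{l1}(b) when its hypothesis holds,
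and~\eqref{crude} when it fails. Before the stopping time this
gives~\eqref{step}, with $I_0$ replaced by $2$ and an additional error
$N^3e^{-M/20}$. At the stopping time use~\eqref{crude} again.
By~\eqref{coll} and~\eqref{stop},
\be\label{exact}
D(P\|Q)\le2\sum_{k\ge3}k\,c_k\,\eta^{k-2}+N^3(\delta\eta)^r+N^4e^{-M/20}.
\ee
Since $\delta\eta\le CM^{-1/t}$, the last two terms are $O(M^{-2})$. With
$k_0=\lceil(At+5)t\rceil$, the bound~\eqref{long} gives
\be\label{tail}
\sum_{k>k_0}k\,c_k\,\eta^{k-2}
\le M^{At+2}\sum_{k>k_0}k\,(CM^{-1/t})^k\le M^{-2}.
\ee
The terms with $k\le k_0$ sum to at most $C\Lambda$. As $\Lambda\le M$
implies~\eqref{few}, we have proved~\eqref{kl}.

\paragraph{Detecting cycles from the signs.}
Put $\lambda_k=c_kM^{2-k}$. We now show that, for fixed $k$ and graphs of any
size,
\be\label{detect}
\lambda_k\to\infty\ \Rightarrow\ \TV(P^\pm,Q^\pm)\to1,\qquad
\TV(P^\pm,Q^\pm)\to0\ \Rightarrow\ \lambda_k\to0 .
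\ee
We shall use the following consequence of the Cauchy--Schwarz inequality, valid
for any statistic $S$ and laws $\mu,\nu$:
\be\label{cs}
(\E_\mu S-\E_\nu S)^2\le2\,\TV(\mu,\nu)\,(\E_\mu S^2+\E_\nu S^2).
\ee

For a path or cycle $\gamma$, let $s_\gamma$ be the product of the signs along
it. For a path of length $a$, let $K_a(y)$ be the conditional mean of
$s_\gamma$ given that its end vectors have inner product $y$. Then
$K_1(y)=\operatorname{sgn}y$ and $K_2(y)=(2/\pi)\arcsin y$. In general $K_a$ is
the kernel of the $a$th power of the integral operator with kernel $K_1$.

This operator acts as a scalar $\tau_p$ on the spherical harmonics of degree
$p$. If $n_p$ is their dimension, then $\sum_pn_p\tau_p^2=1$. We have
$\tau_p=0$ for even $p$, and $\tau_1=\E|Y_{12}|\sim\sqrt{2/\pi M}$. For $p\ge3$
we have $n_p\ge M^3/6$, so $\tau_p^2\le6/M^3$. The kernel of the projection
onto degree $p$ is bounded by $n_p$. Therefore, for fixed $a\ge3$,
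\be\label{kern}
|K_a(y)-M\tau_1^ay|\le(6/M^3)^{(a-2)/2}=O(M^{-a/2}).
\ee
In particular a $k$-cycle has $\E s_\gamma=K_k(1)\asymp M^{1-k/2}$. Also, for
every fixed $a\ge1$,
\be\label{arc}
|K_a(y)|\le C_aM^{(1-a)/2}\,(1+\sqrt M|y|).
\ee
Recall that $\sqrt M\,Y_{12}$ has bounded moments of each order and converges
in law to a standard Gaussian.

Define $\pi_a$ so that $\pi_aM^{a-1}$ is the largest number of paths of length
$a$ joining two given vertices. Note that $\pi_1\le1$. By passing to
subsequences we may suppose that each of $\pi_1,\dots,\pi_{k-1},\lambda_k$ is
bounded or tends to infinity. There are two cases.

Suppose first that $\pi_1,\dots,\pi_{k-1}$ are bounded. Let $S=\sum s_\gamma$,
summed over all $k$-cycles; we may assume there is at least one. Under $Q^\pm$
it has mean zero and variance $c_k$. Under $P^\pm$ its mean is of order
$\sqrt{\lambda_kc_k}$. Two cycles sharing at most one vertex give independent
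terms, by rotation invariance. If they share exactly $b\ge2$ vertices, these
cut each cycle into $b$ arcs, and all $2b$ arcs have disjoint interiors.
Condition on the shared vectors and use~\eqref{arc} and H\"older's inequality.
This gives $|\E s_\gamma s_{\gamma'}|=O(M^{b-k})$. For a given $\gamma$ there
are $O(M^{k-b})$ such $\gamma'$, because an arc of length $a$ between
prescribed vertices can be chosen in $O(M^{a-1})$ ways. So the variance of $S$
under $P^\pm$ is $O(c_k)$. If $\lambda_k\to\infty$, Chebyshev's inequality
gives $\TV\to1$. If $\lambda_k$ is bounded, \eqref{cs} gives
$\lambda_k=O(\TV)$.

Otherwise let $l\ge2$ be the least index with $\pi_l\to\infty$. Choose $u,v$
joined by $n=\pi_lM^{l-1}$ paths of length $l$, and let $S=\sum s_\gamma$ over
these paths. Under $Q^\pm$ we have $\E S^2=n$. Under $P^\pm$, the mean of $S$
given $\x_u,\x_v$ is $nK_l(Y_{uv})$. By~\eqref{kern}, or the formula for $K_2$,
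\[
\sqrt n\,|K_l(Y_{uv})|\ge
\sqrt{\pi_l}\,\big(C^{-1}\sqrt M|Y_{uv}|-CM^{-1/2}\big)\to\infty
\]
in probability. Paths with disjoint interiors are conditionally independent. If
two paths share exactly $b\ge1$ interior vertices, each is cut into $b+1$ arcs
shorter than $l$. As before, $|\E s_\gamma s_{\gamma'}|=O(M^{b+1-l})$, and
there are $O(M^{l-b-1})$ such $\gamma'$ for each $\gamma$. The expected
conditional variance of $S$ is thus $O(n)$. Hence $|S|/\sqrt n\to\infty$ in
probability under $P^\pm$, and $\TV\to1$. This proves~\eqref{detect}.

\paragraph{Completion of Theorem~\ref{t1}.}
Note that $\TV(P^\pm,Q^\pm)\le\TV(P,Q)$. If $\Lambda\to0$, both distances
vanish by~\eqref{kl} and Pinsker's inequality. For any event $F$,
\be\label{contig}
\mu(F)\log\frac1{\nu(F)}\le D(\mu\|\nu)+\log2 .
\ee
So by~\eqref{kl}, neither distance tends to one along a subsequence on which
$\Lambda$ is bounded.

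For the other two implications, observe that for large $M$
\[
\min(\Lambda,M)\le\sum_{k\le k_0}\lambda_k+M^{-2}.
\]
Indeed, if~\eqref{few} fails then $\lambda_{2l}>M$ for some $2l\le k_0$, and if
it holds we have~\eqref{tail}. Now apply~\eqref{detect}. If the distance for
signs tends to zero, then each $\lambda_k\to0$, so $\Lambda\to0$. If
$\Lambda\to\infty$, then every subsequence has a further subsequence on which
$\lambda_k\to\infty$ for a fixed $k$, so the distance for signs tends to one.

\paragraph{Gaussian vectors.}
We turn to Theorem~\ref{t2}. Suppose first that $\Gamma$ is bounded. After
discarding isolated vertices, $N\le\Gamma M^2\le M^3$. The adjacency matrix
$\mathbf A$ satisfies
${\rm Tr}\,\mathbf A^4\le8c_4+2\sum_id_i^2\le8\Gamma M^2$, and
$c_k\le({\rm Tr}\,\mathbf A^4)^{k/4}$ for $k\ge5$. Consequently
$\Lambda\le\Gamma+O(M^{-1/2})$.

Put $\rho_i=|\vec g_i|^2/M$ and $\x_i=\vec g_i/|\vec g_i|$. These are
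independent, and $\W$ is the law of the array
$\sqrt{\rho_i\rho_j}\,\sqrt M\,Y_{ij}$. Let $\W_1$ be its law when the $Y_{ij}$
are drawn from $Q$ instead. Let $\W_2$ be the law of
\[
w_{ij}=\sqrt{\rho_i\rho_j}\;\xi_{ij},
\]
with independent standard Gaussians $\xi_{ij}$. We claim that
\be\label{three}
D(\W\|\W_1)\le C\Gamma+o(1),\qquad D(\W_1\|\W_2)\le C\Gamma,\qquad
D(\W_2\|\mathcal G)\le C\Gamma .
\ee
The first bound follows from~\eqref{kl} and data processing. For the others we
use the logarithmic Sobolev inequality~\cite{Gross}: if $\mu$ has density $f$
relative to a standard Gaussian law, its relative entropy is at most
$\frac12\E_\mu|\nabla\log f|^2$.

The density of $y=\sqrt M\,Y_{12}$ is proportional to $(1-y^2/M)^{(M-3)/2}$. So
$(\log f)'=y(3-y^2)/(M-y^2)$, whose mean square is $O(M^{-2})$. Summing over
edges and using data processing gives the second bound.

For the density $f$ of $\W_2$, put $z_i=1-1/\rho_i$. Then
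\[
\frac{\partial\log f}{\partial w_{ij}}
=w_{ij}\,\E\Big[1-\frac1{\rho_i\rho_j}\,\Big|\,w\Big]
=w_{ij}\,\E[z_i+z_j-z_iz_j\mid w].
\]
Let $\chi_i=\sum_j\xi_{ij}^2$, summed over the neighbours of $i$. Given $w$ and
the other lengths, the quantity $T=\rho_i\chi_i$ is known, and $\rho_i$ has
density proportional to $\rho^{(M-2-d_i)/2}\exp(-M\rho/2-T/(2\rho))$. The
logarithmic derivative of this density has mean zero. Averaging over the other
lengths, we obtain
\[
\E[z_i\mid w]=\frac1M\,\E\Big[\frac{\chi_i-d_i-2}{\rho_i}\,\Big|\,w\Big].
\]
Jensen's inequality gives $\E\big[w_{ij}^2\,\E[z_i\mid w]^2\big]\le Cd_i/M^2$.
Also $\E[w_{ij}^2z_i^2z_j^2]=O(M^{-2})$. Summing over edges proves the third
bound.

If $\Gamma\to0$, then \eqref{three}, Pinsker's inequality and the triangle
inequality give $\TV(\W,\mathcal G)\to0$. If $\Gamma$ is merely bounded, three
applications of~\eqref{contig} show that $\mathcal G(F)\to0$ implies
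$\W(F)\to0$. The distance then cannot tend to one.

It remains to detect each term of $\Gamma$. Under $\W$ and $\mathcal G$ the
signs have laws $P^\pm$ and $Q^\pm$, so~\eqref{detect} handles $c_3/M$ and
$c_4/M^2$. For the degrees, denote the observed entries by $w_e$ and set
\[
S=\sum_e(w_e^4-6w_e^2+3)+\sum_{\{e,e'\}}(w_e^2-1)(w_{e'}^2-1),
\]
where the second sum is over pairs of distinct edges with a common vertex.
Under $\W$ the two kinds of term have means $6/M$ and $2/M$. Under $\mathcal G$
they are centred and orthogonal, with variances $24$ and $4$. There are
$\frac12\sum_id_i^2$ terms in all, so
\be\label{deg}
\frac{(\E_\W S)^2}{\E_{\mathcal G}S^2}\ge\frac{\sum_id_i^2}{12M^2}.
\ee
The Carbery--Wright inequality~\cite{CW} states that a nonzero polynomial $S$
of degree at most $p$ in standard Gaussian variables satisfies
$\Pr(|S|\le\epsilon\sqrt{\E S^2})\le Cp\,\epsilon^{1/p}$, with an absolute
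constant. Under $\W$ our statistic has degree $8$ in the $\vec g_i$. Hence
$\TV(\W,\mathcal G)\to1$ along any subsequence on which
$\E_\W S^2/\E_{\mathcal G}S^2\to\infty$. By~\eqref{deg} this covers the case
$\sum_id_i^2/M^2\to\infty$. If instead $\TV(\W,\mathcal G)\to0$, the ratio of
second moments must stay bounded, and~\eqref{cs} and~\eqref{deg} give
$\sum_id_i^2/M^2\to0$. Passing to subsequences as before completes the proof of
Theorem~\ref{t2}.

\medskip

We end with two consequences and a comment on scope. Suppose $N\le M^A$ and
$\Lambda\to0$. The general spherical vectors of~\cite{YZ} are unit vectors
multiplied by independent lengths $r_i$. Whatever the radial laws, their inner
products on $G$ are therefore close in total variation to $r_ir_j$ times
independent edge variables. For prediction, let $u,v$ be non-adjacent and apply
Theorem~\ref{t1} to $G$ with the edge $uv$ added. For unit vectors, the
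unobserved element $Y_{uv}$ is asymptotically independent of the observed ones,
in total variation, exactly when $\sum_\gamma M^{1-{\rm length}(\gamma)}\to0$.
The sum is over the paths from $u$ to $v$.

We have not shown that the polynomial size assumption in Theorem~\ref{t1} can
be dropped. Theorem~\ref{t3} has no such assumption, but it is only an upper
bound, and we do not claim that it is sharp for weak channels.

\bigskip
\centerline{APPENDIX}
\medskip

\noindent\textbf{Proof of Lemma~\ref{l1}.}
We may assume that $J(\V+W)<\infty$. Let $f$ be the density of the
$(\V+W)$-data relative to the reference law, viewed as a function of $Z$ and
the $\x_l$. Work under the reference law and condition on the $\V$-data. The
directions $\omega_l$ of $\Pi_{V_l^\perp}\x_l$, $l\in B$, are then independent
and uniform on the unit spheres of the spaces $V_l^\perp$, and $f$ is a
function of them. The $(\V+\theta)$-data add the numbers $\theta\cdot\omega_l$.
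Let $f_\theta$ be the conditional expectation of $f$ given these numbers. On
the product of spheres write $\Ent f=\int f\log f-(\int f)\log\int f$. The
averages of $\Ent f_\theta$ and $\Ent f$ over the $\V$-data are
$J(\V+\theta)-J(\V)$ and $J(\V+W)-J(\V)$. It is therefore enough to prove
\be\label{ent}
\E_\theta\Ent f_\theta\le\eta\,\Ent f .
\ee

The map $f\mapsto f_\theta$ averages each $\omega_l$ over the orthogonal maps
of $V_l^\perp$ that fix $\Pi_{V_l^\perp}\theta$. It therefore commutes with the
heat semigroup $e^{s\Delta}$ on the product of spheres. We also have
\[
\Ent f=\int_0^\infty\mathcal I(e^{s\Delta}f)\,ds,\qquad
\mathcal I(f)=\sum_{l\in B}\int\frac{|\nabla_lf|^2}{f}.
\]
So it suffices to prove~\eqref{ent} with $\mathcal I$ in place of $\Ent$, for
smooth positive $f$.

Let $T_l$ be the orthogonal projection onto the tangent space
$(V_l+\R\omega_l)^\perp$, and put $n_l=T_l\theta/|T_l\theta|$, which is defined
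almost everywhere. The gradient $\nabla_lf_\theta$ is parallel to $n_l$. The
vector field $n_l$ is invariant under the maps over which we average, so
$n_l\cdot\nabla_lf_\theta=(n_l\cdot\nabla_lf)_\theta$. The Cauchy--Schwarz
inequality gives
\[
\mathcal I(f_\theta)\le\sum_{l\in B}\int\frac{(n_l\cdot\nabla_lf)^2}{f}.
\]
It remains to show that $\E_\theta(n_l\cdot v)^2\le\eta|v|^2$, for fixed
$\omega_l$ and a fixed tangent vector $v$.

In case (a), $n_l$ is uniform on the unit sphere of a tangent space of
dimension $M-1$, and equality holds.

In case (b), write $n_l=T_lg/|T_lg|$ with $g$ standard Gaussian in $W$. The
nonnegative quadratic form
$|T_lg|^2=|\Pi_{V_l^\perp}g|^2-(\omega_l\cdot g)^2$ on $W$ has at most one
eigenvalue below $1/4$. Thus $|T_lg|^2\ge|\Pi_Ug|^2/4$ for a subspace
$U\subset W$ of dimension $m-1$. Shrink $U$ to dimension $m-2$ so that it is
orthogonal to $v$. Then $v\cdot g$ and $\Pi_Ug$ are independent, and
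\[
\E(n_l\cdot v)^2=\E\frac{(v\cdot g)^2}{|T_lg|^2}
\le4|v|^2\,\E|\Pi_Ug|^{-2}=\frac{4|v|^2}{m-4}.
\]
This proves Lemma~\ref{l1}.

\bigskip
\noindent\textbf{Proof of Lemma~\ref{l2}.}
Set $\epsilon=1/20$ and $t=4^s$, where $s=\lceil(7A+8)/\epsilon\rceil+1$. In
this proof logarithms are to base $M$, and $M$ is large in terms of $A$.
Suppose that there are more than $M^{t-1}$ directed paths of length $t$.

As in colour coding~\cite{AYZ}, assign the vertices independently and uniformly
to layers $0,\dots,t$. From now on consider only paths that advance by one
layer at each step. For some assignment, the number $\mathcal N$ of such paths
from layer $0$ to layer $t$ is at least $(t+1)^{-t-1}M^{t-1}\ge M^{t-2}$. Fix
this assignment.

Let $n(u,v)$ count the paths from $u$ to $v$. If $v$ lies $l\ge1$ layers after
$u$, then
\be\label{pair}
n(u,v)\le2M^{l-1/2}.
\ee
This is clear for $l=1$. For $l\ge2$, at most $2c_{2l}$ ordered pairs of these
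paths have disjoint interiors. By induction, each path shares an interior
vertex with at most $4tM^{l-1}$ paths. Hence
$n(u,v)^2\le2M^{2l-1}+4tM^{l-1}n(u,v)$, which gives~\eqref{pair}.

Choose a path $(v_0,\dots,v_t)$ uniformly from the $\mathcal N$ possibilities.
It is a Markov chain. Let $L(v)$ count the paths from layer $0$ to $v$, and
$R(v)$ those from $v$ to layer $t$. The marginal probabilities are
\[
p(v_a)=\frac{L(v_a)R(v_a)}{\mathcal N},\qquad
p(v_a,v_b)=\frac{L(v_a)\,n(v_a,v_b)\,R(v_b)}{\mathcal N}\quad(a<b).
\]
Define the random variables
\[
\alpha_a=\log R(v_a)-(t-a),\qquad\beta_a=\log L(v_a)-a,\qquad
\sigma_{ab}=\log\frac{p(v_a,v_b)}{p(v_a)p(v_b)} .
\]
Substitution gives two identities:
\begin{align}
\log n(v_a,v_b)&=(b-a)+\alpha_a+\beta_b+\sigma_{ab}+t-\log\mathcal N,
\label{id1}\\
\log\frac{n(v_a,v_b)^2}{p(v_a,v_b)}
&=2(b-a)+(\alpha_a-\alpha_b)+(\beta_b-\beta_a)+\sigma_{ab}.\label{id2}
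\end{align}

With probability $1-o(1)$, the following hold for all indices:
\be\label{typ}
p(v_a)\ge M^{-A-1},\qquad\sigma_{ab}\ge-\epsilon,\qquad
\sigma_{a'b'}\le\sigma_{ab}+\epsilon\quad(a'\le a<b\le b').
\ee
The first uses $N\le M^A$. The other two follow from Markov's inequality, since
$\E M^{-\sigma_{ab}}\le1$ and $\E M^{\sigma_{a'b'}-\sigma_{ab}}\le1$. To check
the last bound, multiply the joint probability of $(v_{a'},v_a,v_b,v_{b'})$ by
$M^{-\sigma_{ab}}$. By the Markov property the result, on the support, is
$p(v_{a'},v_a)p(v_b,v_{b'})$. For fixed $v_{a'},v_{b'}$ its total mass is at
most $p(v_{a'})p(v_{b'})$. Multiplying by $M^{\sigma_{a'b'}}$ and summing gives
at most $1$.

Fix a path satisfying~\eqref{typ}. By~\eqref{pair} we have
$\alpha_a,\beta_a\le A$, and by~\eqref{typ} we have $\alpha_a+\beta_a\ge-A-3$.
So both lie in $[-2A-3,A]$. Also $-\epsilon\le\sigma_{ab}\le A+1$. For an
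interval $T=[a,b]$ of layers, write $\sigma_T=\sigma_{ab}$ and set
\[
\Phi(T)=\max_T\alpha+\max_T\beta-\sigma_T .
\]
The values of $\Phi$ lie in an interval of length at most $7A+8$. Start from
$[0,t]$, and pass to one of the four closed quarters of the current interval
whenever this lowers $\Phi$ by more than $\epsilon$. This happens at most $s-1$
times. We thus reach an interval $T$, of length at least $4$, such that
$\Phi(T')\ge\Phi(T)-\epsilon$ for each of its quarters $T'$. The two maxima
cannot increase on passing to $T'$, and $\sigma_{T'}\ge\sigma_T-\epsilon$
by~\eqref{typ}. Consequently
\be\label{flat}
\max_T\alpha\le\max_{T'}\alpha+2\epsilon,\qquad
\max_T\beta\le\max_{T'}\beta+2\epsilon,\qquad
\sigma_{T'}\le\sigma_T+\epsilon .
\ee

Let $a$ maximize $\alpha$ on the first quarter of $T$, and let $b$ maximize
$\beta$ on the last quarter. Put $l=b-a$, so that $2\le l\le t$.
By~\eqref{id2}, \eqref{typ} and~\eqref{flat},
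\be\label{good1}
n(v_a,v_b)^2\ge p(v_a,v_b)\,M^{2l-5\epsilon}=p(v_a,v_b)\,M^{2l-1/4}.
\ee
Now let $a<j<b$, with $j$ in the left half of $T$. The interval $[j,b]$
contains the third quarter $T'$, so
\[
\sigma_{jb}\le\sigma_{T'}+\epsilon\le\sigma_T+2\epsilon
\le\sigma_{ab}+3\epsilon .
\]
Also $\alpha_j\le\alpha_a+2\epsilon$. Then~\eqref{id1} gives
$n(v_j,v_b)\le M^{-(j-a)+1/4}\,n(v_a,v_b)$. Together with~\eqref{pair}, this
yields
\be\label{good2}
n(v_a,v_j)\,n(v_j,v_b)\le2M^{-1/4}\,n(v_a,v_b).
\ee
For $j$ in the right half the same bound follows by using $\beta$ and the
second quarter.

The pair $(a,b)$ depends on the path, but some fixed pair occurs with
probability at least $t^{-2}$. For that pair, call a segment $(v_a,\dots,v_b)$
\emph{good} if it has positive probability, satisfies~\eqref{good1}, and
satisfies~\eqref{good2} for all $a<j<b$. The probability of a given segment is
$p(v_a,v_b)/n(v_a,v_b)$. For a good segment this is at most
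$M^{1/4-2l}\,n(v_a,v_b)$, by~\eqref{good1}. Hence
\[
\sum_{\text{good segments}}n(v_a,v_b)\ge t^{-2}M^{2l-1/4}.
\]
By~\eqref{good2}, at most a fraction $2tM^{-1/4}\le1/2$ of the paths from $v_a$
to $v_b$ meet the interior of a good segment. Each of the others forms a cycle
of length $2l$ with it, and each cycle arises at most twice. Therefore
$c_{2l}\ge M^{2l-1/4}/(4t^2)$. For large $M$ this contradicts~\eqref{few}, and
Lemma~\ref{l2} is proved.

\end{document}
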